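# Sums-of-Squares Taylor Models Have Order Three on Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares (SoS) Taylor methods regularize a Taylor polynomial of order $p\ge3$ until it is SoS-convex, so that it can be minimized by semidefinite programming. For a convex objective, Nesterov showed that a bounded weight already makes the model convex. We ask what the SoS certificate costs on top of this, and show that it costs every order beyond the third. We determine the exact worst-case growth of the SoS weight as the Hessian degenerates, in three or more variables. We deduce that the adaptive method of Cartis and Zhu, optimally tuned, needs $\Theta(\epsilon^{-1/3})$ iterations on convex objectives for every fixed $p$. On $\mu$-strongly convex objectives, its sharp dependence on $\mu$ worsens from $\mu^{-1/3}$ towards $\mu^{-1/2}$ as $p$ grows. Neither a different choice of weights nor acceleration improves on the third-order exponents. For odd $p$, the full order returns if the norm in the regularizer is adapted to each iterate.

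## 1 Introduction

We study the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ whose $p$th derivative is Lipschitz continuous, where $p\ge3$. The goal is a point with $f(x)-f_*\le\epsilon$, where $f_*=\min f$. Tensor methods compute their steps from the Taylor polynomial
$$T_p(x,s)=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j .$$

Nesterov [14] proved that $T_p(x,s)+\sigma\|s\|^{p+1}$ is convex in $s$ once $\sigma$ exceeds a multiple of the Lipschitz constant. Minimizing this model gives a method with $\mathcal O(\epsilon^{-1/p})$ iterations, which acceleration reduces to $\mathcal O(\epsilon^{-2/(3p+1)})$ [5, 13]. If $f$ is $\mu$-strongly convex, the basic method reaches its superlinear phase in $\mathcal O(\mu^{-1/p})$ iterations, up to a logarithmic factor [10]. Nesterov asked whether sums of squares could be used to solve the sub-problems for $p\ge4$.

Ahmadi, Chaudhry and Zhang [1] took this route. They regularize with $\|s\|^{p'}$, where $p'$ is the smallest even integer above $p$, and use the least weight $\bar\sigma$ that makes the model SoS-convex. Their method converges locally with order $p$. Cartis and Zhu [6] added adaptive regularization and a parameter $\delta$ that bounds the model's Hessian at $s=0$ from below. They proved $\bar\sigma=\mathcal O(\delta^{3-p'})$ and, for odd $p$, a complexity bound $\mathcal O(\epsilon^{-1/p})$ on strongly convex functions. They note that Nesterov needs only convexity for this rate.

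This suggests a question: *on convex objectives, does an SoS Taylor model of order $p$ behave like a model of order $p$?* Our answer has four parts.

1. **The regularization parameter.** For $n\ge3$ and $p\ge4$, the worst-case weight is $\Theta(\delta^{2-p'/2})$. For odd $p$, it stays bounded as $\delta\to0$ if and only if $p=3$ or $n=1$ (Theorem 3.6). Boundedness fails even for $(n,p)=(2,5)$, although all convex bivariate quartics are SoS-convex.

2. **Sharp complexity.** For $n\ge5$, the method of [6] has worst-case complexity
$$\Theta\Big(\delta/\epsilon+\big(\delta^{2-p'/2}/\epsilon\big)^{1/(p'-1)}\Big)$$
on convex objectives. The best choice, $\delta=\epsilon^{2/3}$, gives $\Theta(\epsilon^{-1/3})$. On $\mu$-strongly convex objectives with $\delta\le\mu$, the complexity is
$$\mathcal O\big(\mu^{-\beta}+\log\log(1/\epsilon)\big),\qquad \beta:=\frac{p'-2}{2(p'-1)},$$
and the exponent $\beta$ is sharp (Theorem 4.3).

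3. **Other uses of the model.** With arbitrary weights, $\Omega((p^2\epsilon)^{-1/3})$ steps are needed from every starting point in a fixed ball (Theorem 4.4). Accelerated methods that compute SoS steps to finite relative precision cannot improve the third-order exponent $1/5$ (Theorem 4.5). Both bounds are uniform in $p$, so even $p=\epsilon^{-o(1)}$ does not change the exponents.

4. **The role of the norm.** For odd $p$, a Euclidean norm adapted to each iterate restores the bound $\mathcal O(\epsilon^{-1/p})$ (Theorem 5.1).

Section 2 recalls the model and the algorithm. Section 3 bounds the regularization parameter, and Section 4 contains the complexity analysis. Section 5 treats adapted norms, and Section 6 concludes.

Among later work, ter Voert and de Klerk [16] extend [1] to SoS-convex constraints, with the weight controlled through strong convexity. Cartis and Zhu [7] study SoS-exactness of regularized models, a different certificate that we do not consider. Our threshold has an analogue in analysis. Nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions [11], and quartic forms that are not SoS obstruct higher regularity [4]. We use the convex quartics of Ahmadi and Parrilo [2] in a similar way.

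## 2 The SoS Taylor Model for Convex Objectives

For $\omega,\sigma\ge0$, the model at $x$ is
$$m(s)=T_p(x,s)+\frac\omega2\|s\|^2+\frac\sigma{p'}\|s\|^{p'}.\tag{2.1}$$
Norms of vectors are Euclidean, and norms of matrices and tensors are the induced ones.

**Definition 2.1.** A polynomial matrix is an *SoS matrix* if it equals $G^TG$ for some polynomial matrix $G$. A polynomial is *SoS-convex* if its Hessian is an SoS matrix. We write $\bar\sigma(x,\omega)$ for the least $\sigma\ge0$ such that (2.1) is SoS-convex.

The SoS matrices of a given size and bounded degree form a closed convex cone. SoS-convexity is preserved by affine substitutions, including restriction to a subspace. Convex quadratics and even powers of $\|s\|$ are SoS-convex.

On a convex objective, the three convexity cases of [6, Algorithm 1] reduce to the following method.

> **Algorithm 1 (AR$p$+SoS [6]).** Fix $\delta\in(0,1]$, $\eta\in(0,1)$, $\gamma_1>1>\gamma_2>0$ and $\sigma_{\min}>0$. Set $x_0=0$ and $\sigma_0^r=\sigma_{\min}$. For $k=0,1,\dots$:
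>
> 1. Set $\omega_k=0$ if $\nabla^2f(x_k)\succeq\delta I$, and $\omega_k=\delta$ otherwise. Set $\sigma_k=\max\{\bar\sigma(x_k,\omega_k),\sigma_k^r\}$.
> 2. Let $s_k$ minimize the resulting model $m_k$.
> 3. The iteration is *successful* if $f(x_k)-f(x_k+s_k)>\eta\,[f(x_k)-T_p(x_k,s_k)]$. In that case set $x_{k+1}=x_k+s_k$ and $\sigma^r_{k+1}=\max\{\gamma_2\sigma_k,\sigma_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma^r_{k+1}=\gamma_1\sigma_k$.

**Assumption 1 (at a point $x$).** The function $f$ is convex, $\nabla^pf$ is $\Lambda$-Lipschitz on $\mathbb R^n$, and $\|\nabla^jf(x)\|\le\Lambda$ for $2\le j\le p$. Here $\Lambda\ge1$.

**Assumption 2.** Assumption 1 holds at every point of $\{x:f(x)\le f(x_0)\}$, and this set lies within distance $D$ of a minimizer $x_*$.

The letters $C,c$ denote positive constants that may change between occurrences. They, and the constants in asymptotic notation, may depend on $n,p,\Lambda,D,\eta,\gamma_1,\gamma_2,\sigma_{\min}$, but not on $\delta,\mu,\epsilon$ or $k$. Taylor's theorem gives
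$$|f(x+s)-T_p(x,s)|\le\Lambda\|s\|^{p+1},\qquad\|\nabla f(x+s)-\nabla_sT_p(x,s)\|\le\Lambda\|s\|^p.\tag{2.2}$$

We use three published facts.

- **(F1)** [1, Lemma 2]. There is $R=R(n,p)>0$ such that $\|s\|^2+\|s\|^{p'}+w(s)$ is SoS-convex whenever $w$ has degree at most $p'$ and coefficients at most $R$ in absolute value.
- **(F2)** [8]. A univariate polynomial matrix that is positive semidefinite on $\mathbb R$ is an SoS matrix.
- **(F3)** [2]. Convex polynomials that are not SoS-convex exist in degree four for $n\ge3$, and in degree six for $n=2$. For $n\ge4$, the quartic can be taken to be a form.

## 3 Sharp Bounds on the Regularization Parameter

We first show that convexity of $f$ certifies the cubic term at bounded cost. We then show that the quartic term admits no such certificate, whatever the degree of the model.

### 3.1 An Upper Bound on $\bar\sigma$

**Lemma 3.1 (The cubic term).** Let Assumption 1 hold at $x$, and write $H=\nabla^2f(x)$ and $\mathcal T=\nabla^3f(x)$. Then
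$$\tfrac14H[s]^2+\tfrac16\mathcal T[s]^3+\tfrac{n\Lambda}2\|s\|^4$$
is SoS-convex.

*Proof.* As in [14], the matrix $A(s):=H+\mathcal T[s]+\Lambda\|s\|^2I$ is positive semidefinite for every $s$. For $\|s\|\le1$, this follows from $\nabla^2f(x+s)\succeq0$ and
$$\|\nabla^2f(x+s)-H-\mathcal T[s]\|\le\Lambda\|s\|^2\sum_{j\ge2}\frac1{j!}\le\Lambda\|s\|^2 .$$
For $\|s\|\ge1$, it follows from $H\succeq0$ and $\|\mathcal T[s]\|\le\Lambda\|s\|^2$.

With $e_i$ the coordinate vectors,
$$\tfrac12H+\mathcal T[s]+2n\Lambda\|s\|^2I=\frac1{2n}\sum_{i=1}^nA(2ns_ie_i).$$
Each summand depends on one variable, so it is an SoS matrix by (F2). Adding $4n\Lambda ss^T$ gives the required Hessian. ∎

**Theorem 3.2 (Upper bound).** Let Assumption 1 hold at $x$. If $\nabla^2f(x)+\omega I\succeq\delta I$ with $\omega\ge0$ and $0<\delta\le1$, then $\bar\sigma(x,\omega)\le C\delta^{2-p'/2}$.

*Proof.* For $p=3$, Lemma 3.1 gives $\bar\sigma\le2n\Lambda$.

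Let $p\ge4$. Subtract from (2.1) its affine part and the polynomial of Lemma 3.1. The remaining quadratic form is at least $\frac\delta4\|s\|^2$. It therefore suffices to make
$$\frac\delta4\|s\|^2+W(s)+\frac\sigma{p'}\|s\|^{p'},\qquad W(s):=\sum_{j=4}^p\frac1{j!}\nabla^jf(x)[s]^j-\frac{n\Lambda}2\|s\|^4,$$
SoS-convex. The coefficients of $W$ are bounded by some $B=B(n,p,\Lambda)$. Put
$$\rho^2=\delta\min\{1,R/(4B)\},\qquad s=\rho u,\qquad\sigma=p'\delta\rho^{2-p'}/4 .$$
The polynomial becomes
$$\frac{\delta\rho^2}4\Big(\|u\|^2+\frac4{\delta\rho^2}W(\rho u)+\|u\|^{p'}\Big).$$
Since $W$ has no terms of degree below four, the middle term has coefficients at most $4B\rho^2/\delta\le R$. Now (F1) applies. ∎

### 3.2 A Lower Bound That Is Uniform in the Order

The next lemma limits how well SoS matrices of any degree approximate a Hessian that is not SoS. Inequalities of approximation theory were used for SoS degree bounds by Stengle [15].

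**Lemma 3.3.** Let $q$ be a quartic polynomial that is not SoS-convex. There is $c_0\in(0,\frac14]$, depending only on $q$, such that for every $\ell\ge1$ and every SoS matrix $S$ of degree at most $\ell$,
$$\max_{\|z\|\le\ell/c_0}\|S(z)-\nabla^2q(z)\|>c_0 .$$

*Proof.* Let $\varrho>0$ be the distance from $\nabla^2q$ to the closed cone of SoS matrices of degree at most two, in the supremum norm on the unit ball. Choose $B\ge1$ such that $\|\nabla^2q(z)\|+1\le B^2(1+\|z\|)^2$ for all $z$. Then choose $c_0\le\frac14$ with $85B^2c_0<\varrho$.

Suppose that $S=G^TG$ violates the claim. Then $\deg G\le\ell$, and $\|G(z)\|\le B(1+\|z\|)$ for $\|z\|\le\ell/c_0$. For unit vectors $a,b,u$, define the polynomials
$$g(t)=a^TG(tu)b,\qquad h(t)=\frac{g(t)-g(0)}t,$$
and let $\mathcal M=\max\{|h(t)|:|t|\le\ell/c_0\}$.

For $1\le|t|\le\ell/c_0$ we have $|h(t)|\le3B$. For $|t|\le1$, Bernstein's inequality [9] gives
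$$|h'(t)|\le\frac{\ell\mathcal M}{\sqrt{(\ell/c_0)^2-t^2}}\le2c_0\mathcal M .$$
Hence $\mathcal M\le3B+2c_0\mathcal M$, so $\mathcal M\le6B$. For $|t|\le1$ it follows that
$$|g(t)-g(0)-g'(0)t|=|t|\,|h(t)-h(0)|\le12Bc_0 .$$

Let $G_1$ be the affine part of $G$. On the unit ball, $\|G-G_1\|\le12Bc_0\le3B$ and $\|G\|\le2B$. Therefore
$$\|G_1^TG_1-\nabla^2q\|\le12Bc_0\cdot7B+c_0<\varrho$$
on the unit ball, a contradiction. ∎

**Corollary 3.4.** With $q$ and $c_0$ as above, put $\kappa=c_0^3/64$. Given $r>0$, let $\rho=c_0r/(4p')$ and $q_\rho(z)=\rho^4q(z/\rho)$. Suppose that $\|z\|\le r/4$, that $\omega,\sigma\ge0$, and that
$$m(s)=q_\rho(z+s)+\frac\omega2\|s\|^2+\frac\sigma{p'}\|s\|^{p'}$$
is SoS-convex. Then
$$\omega+\sigma r^{p'-2}\ge\kappa r^2/p^2.\tag{3.1}$$
If $q$ is a form, then $q_\rho=q$, so (3.1) holds for every $r\ge4\|z\|$.

*Proof.* Apply Lemma 3.3 with $\ell=p'$ to $S(u)=\rho^{-2}\nabla^2m(\rho u-z)$. For $\|u\|\le p'/c_0$ we have $\|\rho u-z\|\le r/2$, so
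$$\rho^2\|S(u)-\nabla^2q(u)\|\le\omega+(p'-1)\sigma(r/2)^{p'-2}\le\omega+\sigma r^{p'-2}.$$
Thus $\omega+\sigma r^{p'-2}>c_0\rho^2\ge\kappa r^2/p^2$. ∎

When $z=0$ and $\omega>0$, the choice $r^2=2p^2\omega/\kappa$ in (3.1) gives
$$\sigma\ge c\,\omega^{2-p'/2}.\tag{3.2}$$

### 3.3 When Is the Weight Bounded?

For $(n,p)=(2,5)$, fact (F3) provides no example. We use instead a quintic built on a quartic whose Hessian degenerates along two nearly parallel lines.

**Lemma 3.5 (A planar quintic).** For $M\ge2$ and $s=(a,b)\in\mathbb R^2$, let
$$h(s)=\frac{M^6}{12}(X^4+Y^4)+\frac M{12}Yb^4,\qquad X=a+M^{-2}b-1,\quad Y=a-M^{-2}b+1 .$$
Then $h+\|s\|^6$ is convex. If $h+N(\frac12\|s\|^2+\frac16\|s\|^6)$ is SoS-convex with $N\ge1$, then $N\ge cM$ for an absolute constant $c$.

The proof is in Appendix A.

Fix $\Lambda$, and let $\Sigma(\delta)$ be the supremum of $\bar\sigma(x,\omega)$ over all $f,x,\omega$ that satisfy the hypotheses of Theorem 3.2.

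**Theorem 3.6 (Worst-case weight).**

1. If $n\ge3$ and $p\ge4$, then $\Sigma(\delta)=\Theta(\delta^{2-p'/2})$ as $\delta\to0$.
2. If $p$ is odd, then $\Sigma(\delta)$ stays bounded as $\delta\to0$ if and only if $p=3$ or $n=1$.

*Proof.* (1) The upper bound is Theorem 3.2. Take a quartic $q$ from (F3), scaled so that its derivatives at $0$ have norm at most one. Let $f=q_\rho$, $x=0$ and $\omega=\delta$, with $r^2=2p^2\delta/\kappa$. For small $\delta$ we have $\rho\le1$, so Assumption 1 holds. Since $T_p(0,\cdot)=f$, (3.2) gives the lower bound.

(2) Boundedness for $p=3$ is Theorem 3.2. For $n=1$, the model is convex when $\sigma\ge\Lambda$ by [14, Theorem 1], and hence SoS-convex by (F2). By part 1, only $n=2$ with $p\ge5$ remains.

For $p\ge7$, take a suitably scaled sextic $q$ from (F3), and let $f(s)=\rho^6q(s/\rho)$ with $\rho\le1$. The model at $0$ is SoS-convex exactly when
$$q(u)+\tfrac12\omega\rho^{-4}\|u\|^2+\tfrac1{p'}\sigma\rho^{p'-6}\|u\|^{p'}$$
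is. By closedness of the cone, this forces $\max\{\omega\rho^{-4},\sigma\rho^{p'-6}\}\ge c$. Take $\omega=\delta=c\rho^4/2$ and let $\rho\to0$.

For $p=5$, let $f(s)=M^{-18}h(M^3s)+\|s\|^6$. By Lemma 3.5 it is convex, and its coefficients are bounded independently of $M$. The same lemma gives $\max\{1,\bar\sigma(0,M^{-12})\}\ge cM$. Multiplying $f$ and $\omega$ by a fixed constant meets the prescribed $\Lambda$. Now let $M\to\infty$. ∎

## 4 Convergence and Complexity Analysis

We bound the decrease in successful iterations, derive matching complexity bounds for Algorithm 1, and then extend the lower bounds to other methods.

### 4.1 Objective Decrease in Successful Iterations

Let Assumption 2 hold. Put $\tau=\delta$ in the convex case, and $\tau=\mu$ when $f$ is $\mu$-strongly convex with $\delta\le\mu\le1$. In both cases $\omega_k\le\tau$ and $\nabla^2f(x_k)+\omega_kI\succeq\tau I$. Write
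$$\hat\sigma=\tau^{2-p'/2}\ge1,\qquad E_k=f(x_k)-f_* .$$
We consider only iterations with $E_k>0$.

**Lemma 4.1.** We have $f(x_k)-m_k(s_k)\ge c\tau\|s_k\|^2$ and $\sigma_k\le C\hat\sigma$. An initial run containing $K$ successful iterations has at most $C(K+1+\log\hat\sigma)$ iterations in total.

*Proof.* The polynomial $\psi(t)=m_k(ts_k)$ is convex and $\psi'(1)=0$. By equivalence of norms on polynomials of bounded degree (compare [1, Lemma 4]),
$$\psi(0)-\psi(1)=\int_0^1t\,|\psi''(t)|\,dt\ge c\,\psi''(0)\ge c\tau\|s_k\|^2 .$$

With $r=\|s_k\|$, this gives
$$f(x_k)-T_p(x_k,s_k)\ge c\tau r^2+\sigma_kr^{p'}/p'.$$
By (2.2), the iteration succeeds if the right-hand side exceeds $\Lambda r^{p+1}/(1-\eta)$. For a small constant $c'$, the first term suffices when $r^2\le c'\tau$. Otherwise
$$r^{p+1}\le\max\{r^4,r^{p'}\}\le C\hat\sigma r^{p'}.$$
So every iteration with $\sigma_k\ge C\hat\sigma$ succeeds. The update rule and Theorem 3.2 then give $\sigma_k\le C\hat\sigma$ by induction.

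Finally, $\sigma_{k+1}\ge\gamma_2\sigma_k$ after a success and $\sigma_{k+1}\ge\gamma_1\sigma_k$ after a failure. Taking logarithms gives the count, as in [6]. ∎

**Lemma 4.2.** Let $E>0$, and suppose that $\|x_k-x_*\|\le d$ whenever $E_k\in(E,2E]$. The number of successful iterations with $E_k\in(E,2E]$ is at most $C\,\mathcal N(E,d)$, where
$$\mathcal N(E,d)=1+\frac{\tau d^2}E+\Big(\frac{\hat\sigma d^{p'}}E\Big)^{1/(p'-1)} .$$

*Proof.* Let $\phi(r)=\tau r^2+\hat\sigma r^{p'}$. Treating $r\le\sqrt\tau$ and $r\ge\sqrt\tau$ separately shows that $r^{p+1}\le\phi(r)$. Hence (2.2) and Lemma 4.1 give $m_k(s)\le f(x_k+s)+C\phi(\|s\|)$.

Compare $s_k$ with the step $\alpha(x_*-x_k)$, where $\alpha\in[0,1]$. By convexity, a successful iteration satisfies
$$E_k-E_{k+1}\ge\eta\,[f(x_k)-m_k(s_k)]\ge\eta\,[\alpha E-C\phi(\alpha d)].$$
For $\alpha=c/\mathcal N(E,d)$ with $c$ small, the right-hand side is at least $\eta\alpha E/2$. ∎

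### 4.2 Overall Complexity Bounds

The lower bounds in Theorems 4.3 and 4.4 use one family of functions. For $n\ge5$, take a convex quartic form $q$ on $\mathbb R^{n-1}$ that is not SoS-convex. After adding a small multiple of $\|z\|^4$ and scaling, we may assume $q(z)\ge\|z\|^4$. Define
$$f_{\mu,\nu}(t,z)=\frac\mu2(t-1)^2+\frac\nu2\|z\|^2+q(z).\tag{4.1}$$
Its minimum is zero. For $0<\mu\le3$ and $0\le\nu\le1$, it satisfies Assumption 2 with $\Lambda$ and $D$ depending only on $n$.

**Theorem 4.3 (Complexity of Algorithm 1).** Let Assumption 2 hold and let $0<\epsilon\le\frac14$.

1. Algorithm 1 reaches $E_k\le\epsilon$ within
$$C\Big(\delta/\epsilon+\big(\delta^{2-p'/2}/\epsilon\big)^{1/(p'-1)}\Big)$$
iterations. On $f_{9\epsilon,0}$, it needs a constant fraction of this number.
2. If $f$ is $\mu$-strongly convex with $\delta\le\mu\le1$, then $C(\mu^{-\beta}+\log\log(1/\epsilon))$ iterations suffice. On $f_{\mu,\mu}$, at least $c\mu^{-\beta}$ are needed whenever $\epsilon<\mu/8$.

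*Proof.* **Convex upper bound.** We have $E_0\le\Lambda D^2/2$. Sum Lemma 4.2 with $d=D$ over $E=2^j\epsilon<E_0$. This bounds the number of successful iterations by
$$C\big(\log(1/\epsilon)+\delta/\epsilon+(\hat\sigma/\epsilon)^{1/(p'-1)}\big).$$
The last term absorbs both $\log(1/\epsilon)$ and the term $\log\hat\sigma$ from Lemma 4.1.

**Strongly convex upper bound.** We may now take $d^2=\min\{D^2,4E/\mu\}$, which gives
$$\mathcal N(E,d)\le5+C\mu^{-\beta}\min\big\{(\mu/E)^{1/(p'-1)},\,(E/\mu)^\beta\big\}.$$
The minimum has a bounded sum over all dyadic values of $E$. So, for any fixed $c$, we reach $E_k\le c\mu^{p'}$ after $\mathcal O(\mu^{-\beta})$ successful iterations.

From then on, Lemma 4.1 gives $\|s_k\|^2\le CE_k/\mu\le1$ in each successful iteration. Since $\omega_k=0$ and $\nabla m_k(s_k)=0$, (2.2) gives $\|\nabla f(x_{k+1})\|\le C\hat\sigma\|s_k\|^3$. For $c$ small enough, we obtain
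$$E_{k+1}\le\frac{\|\nabla f(x_{k+1})\|^2}{2\mu}\le C\mu^{-p'}E_k^3\le E_k^2 .$$
Thus $\mathcal O(\log\log(1/\epsilon))$ further successes suffice. Lemma 4.1 accounts for the failures.

**Lower bounds.** Consider $f_{\mu,\nu}$ at a point $(t,0)$ with $0\le t<1$. The minimizer of the model is $(\xi,0)$, where
$$(\mu+\omega_k)\xi+\sigma_k\xi^{p'-1}=\mu(1-t).$$
In particular $0<\xi<1-t$, so all iterates have this form. Moreover,
$$\sigma_k\ge c(\nu+\omega_k)^{2-p'/2}.$$
For $p\ge4$, this is (3.2) applied to the restriction of the model to the $z$-variables. For $p=3$, it follows from $\sigma_k\ge\sigma_{\min}$.

The objective is at least $\mu/8$ as long as $t\le\frac12$. For $(\mu,\nu)=(9\epsilon,0)$ we have $\omega_k=\delta$, so
$$\xi\le\min\big\{9\epsilon/\delta,\ C(\epsilon/\delta^{2-p'/2})^{1/(p'-1)}\big\}.$$
For $\nu=\mu\ge\delta$ we have $\omega_k=0$, so $\xi\le C\mu^\beta$. Both lower bounds follow. ∎

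For $\delta=\epsilon^a$ with $a\in[0,\frac12]$, the range used in [6], the convex complexity is $\Theta(\epsilon^{a-1})$. The best exponent is attained at $a=\frac23$. Table 1 illustrates the bounds.

| | $p=3$ | $p=4,5$ | $p=6,7$ |
|---|---|---|---|
| Bound on $\bar\sigma$ in [6], without convexity | $\delta^{-1}$ | $\delta^{-3}$ | $\delta^{-5}$ |
| Bound on $\bar\sigma$ for convex $f$ | $1$ | $\delta^{-1}$ | $\delta^{-2}$ |
| Convex complexity, best $\delta$ | $\epsilon^{-1/3}$ | $\epsilon^{-1/3}$ | $\epsilon^{-1/3}$ |
| Dependence on $\mu$, for $\delta\le\mu$ | $\mu^{-1/3}$ | $\mu^{-2/5}$ | $\mu^{-3/7}$ |

*Table 1. Worst-case orders for Algorithm 1.*

### 4.3 Arbitrary Weights and Starting Points

The slow progress is not caused by the update rule, or by starting exactly on the line $z=0$. Below, $\kappa$ is the constant of Corollary 3.4, which does not depend on $p$.

**Theorem 4.4.** Let $f=f_{\mu,\mu}$ and $\|x_0\|\le1/36$. Suppose that $x_{k+1}\in\{x_k,x_k+s_k\}$, where $s_k$ minimizes an SoS-convex model (2.1) of any order between $4$ and $p$, with any $\omega_k,\sigma_k\ge0$. Then
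$$f(x_k)-f_*\ge\frac\mu8\qquad\text{for all }k\le\frac14\Big(\frac{\kappa}{2p^2\mu}\Big)^{1/3}.$$

*Proof.* Consider a step $s$ from $(t,z)$ to $(t+\xi,z_+)$, and let $p'$ refer to the order used in this step. The Taylor polynomial is exact, so
$$\nabla f(x+s)+\lambda s=0,\qquad\lambda:=\omega+\sigma\|s\|^{p'-2}.\tag{4.2}$$
The $t$-component gives $\xi=\mu(1-t)/(\mu+\lambda)$. By induction $0\le1-t\le2$, so $0\le\xi\le2\mu/(\mu+\lambda)$.

Put $\Delta=\|z\|-\|z_+\|$. Take the inner product of the $z$-component with $z_+$, and use $z_+^T\nabla q(z_+)=4q(z_+)$. This gives
$$\Delta\ge0,\qquad\lambda\Delta\ge4\|z_+\|^3 .$$

Let $r_*=(2p^2\mu/\kappa)^{1/3}$, so that $r_*^3\ge32\mu$. We claim that $\xi\le r_*+8\Delta$.

- If $\xi>4\|z\|$, apply (3.1) in the $z$-variables with $r=\xi\le\|s\|$. It gives $\mu+\lambda\ge\kappa\xi^2/p^2$, and hence $\xi\le r_*$.
- If $\xi\le4\|z\|$ and $\|z_+\|\le\|z\|/2$, then $\xi\le8\Delta$.
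- If $r_*<\xi\le4\|z\|$ and $\|z_+\|>\|z\|/2$, then $\lambda\Delta\ge4(r_*/8)^3\ge\mu/4$. Hence $\xi\le2\mu/\lambda\le8\Delta$.

This proves the claim. The terms $\Delta$ telescope, so $t_k\le t_0+8\|z_0\|+kr_*\le\frac14+kr_*$. For the stated range of $k$, we get $t_k\le\frac12$. ∎

Taking $\mu=9\epsilon$ gives the bound announced in the introduction. Without the SoS requirement, the fourth-order Taylor polynomial of this $f$ is already convex, and minimizing it solves the problem in one step.

### 4.4 Accelerated Methods

Accelerated methods combine model steps taken at auxiliary points. To cover them, fix $\theta\in(0,1)$ and allow a deterministic method to make two kinds of query at arbitrary points $x$.

- It may request the exact derivatives of $f$ of orders $0$ to $3$.
- It may specify a model (2.1) of order between $4$ and $p$, and receive $\bar\sigma(x,\omega)\in[0,\infty]$. If the model is SoS-convex with minimizer $s$, it also receives some $\tilde s$ with $\|\tilde s-s\|\le\theta\|s\|$.

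Thus derivatives beyond the third are used only through SoS Taylor models.

**Theorem 4.5.** Let $J=\lceil\log_3\log_2(2/\theta)\rceil$ and $n\ge K(J+1)+6$. For every such method with $K$ queries, there are a convex quartic $f$ and admissible answers for which the output $\bar x$ satisfies
$$f(\bar x)-f_*\ge\frac{\kappa}{256\,p^2(KJ+1)^5}.$$
Here $\kappa>0$ is absolute, $\|\nabla^4f\|$ is bounded by an absolute constant, and $f$ has a minimizer of norm one.

*Proof.* We add a hidden copy of $q$ to the chain construction of [3, 14]. Let $q$ be a form as in (4.1), in four variables. Put $N=KJ+1$ and $\chi=\kappa/(64p^2)$, and define
$$f(x)=q(Z^Tx)+\frac\chi4\sum_{i=0}^{N-1}(w_i-w_{i+1})^4,\qquad w_0=N^{-1/2},\quad w_i=u_i^Tx\ \ (i\ge1).$$
The vectors $u_1,\dots,u_N$ and the four columns of $Z$ will be orthonormal. The minimum $f_*=0$ is attained at $N^{-1/2}\sum_iu_i$.

At query $j$, the first $k=(j-1)J$ vectors $u_i$ have been fixed. We fix the next $J$, orthogonal to all query points so far. All later vectors, and $Z$, will also be orthogonal to these points. So $Z^Tx=0$ and $w_i=0$ for $i>k$ at the current query point $x$.

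Derivatives of order at most three at $x$ involve only $u_1,\dots,u_{k+1}$. By orthogonal invariance, $\bar\sigma(x,\omega)$ does not depend on the later choices either.

Now suppose the queried model is SoS-convex. Applying (3.1) on the range of $Z$ shows that $(\omega,\sigma)\ne(0,0)$. Hence the minimizer is unique and has the form $s=\sum_iv_iu_i$, with coordinates $v_i$ independent of the later choices. Also $s\ne0$, since $x$ does not minimize $f$. Using (3.1) with $r=\|s\|$, we see that (4.2) holds with $\lambda\ge64\chi\|s\|^2$. For $i\ge k+2$, it reads
$$\lambda v_i=\chi\big[(v_{i-1}-v_i)^3-(v_i-v_{i+1})^3\big],$$
where the last term is absent for $i=N$.

Let $y_l=(\sum_{i\ge l}v_i^2)^{1/2}$. Then $\lambda y_{l+1}\le2\chi(2y_l)^3$ for $l\ge k+1$, so
$$\frac{y_{l+1}}{2\|s\|}\le\Big(\frac{y_l}{2\|s\|}\Big)^3 .$$
Since $y_{k+1}\le\|s\|$, we get $y_{k+J+1}\le2^{1-3^J}\|s\|\le\theta\|s\|$. We may therefore answer with $\tilde s=\sum_{i\le k+J}v_iu_i$.

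Finally, choose $u_N$ and $Z$ orthogonal to $\bar x$ as well. The dimension suffices for all these choices. Then $w_N=0$ at $\bar x$, and Jensen's inequality gives
$$f(\bar x)\ge\frac\chi4N(w_0/N)^4=\frac\chi{4N^5}.\qquad∎$$

For fixed $p$, such methods need $\Omega(\epsilon^{-1/5}/J)$ queries, where $J$ grows like $\log\log(1/\theta)$. Queries of the first kind alone achieve $\mathcal O(\epsilon^{-1/5})$ [5, 13].

## 5 Recovering Order $p$ with an Adapted Norm

In (4.1), the regularization needed in the $z$-variables also shortens the step in $t$. The next result shows that this coupling is essential to the loss of order.

**Theorem 5.1.** Let $p$ be odd and let Assumption 2 hold. At each nonoptimal $x$ with $f(x)\le f(x_0)$, there are a Euclidean norm $\|\cdot\|_x$ and a weight $\lambda_x>0$ such that
$$m_x(s)=T_p(x,s)+\lambda_x\big(\|s\|_x^2+\|s\|_x^{p+1}\big)$$
is SoS-convex, and repeatedly minimizing these models reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1/p})$ steps.

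*Proof.* The polynomial $\tilde m(s)=T_p(x,s)+\Lambda\|s\|^{p+1}$ is convex [14, Theorem 1] and majorizes $f(x+s)$. Let $s_*$ minimize it, and put
$$\Delta=f(x)-\tilde m(s_*)>0,\qquad b(s)=\tilde m(s)-f(x)-\nabla f(x)^Ts\ge0 .$$
The set $\mathcal K=\{s:b(s)\le\Delta,\ b(-s)\le\Delta\}$ is a symmetric convex body. By John's theorem [12], there is a Euclidean norm $\|\cdot\|_x$ whose unit ball $\mathcal E$ satisfies $\mathcal E\subseteq\mathcal K\subseteq\sqrt n\,\mathcal E$.

Since $0\le b\le\Delta$ on $\mathcal E$, the coefficients of $b$ in coordinates orthonormal for $\|\cdot\|_x$ are at most $C\Delta$. Take $\lambda_x$ to be a sufficiently large constant multiple of $\Delta$. Then $m_x\ge\tilde m$, and $m_x$ is SoS-convex by (F1).

The polynomial $t\mapsto\tilde m(ts_*)-f(x)$ takes values in $[-\Delta,0]$ on $[0,1]$, so its coefficients are at most $C\Delta$. Thus $b(\pm s_*)\le C\Delta$, and convexity of $b$ gives $\|s_*\|_x\le C$. For $t\in[0,1]$, it follows that
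$$m_x(ts_*)\le f(x)-t\Delta+Ct^2\Delta .$$
Minimizing $m_x$ therefore decreases $f$ by at least $c\Delta$.

With $E=f(x)-f_*$, convexity and (2.2) give
$$\Delta\ge\max_{0\le\alpha\le1}\big[\alpha E-2\Lambda(\alpha D)^{p+1}\big]\ge cE^{1+1/p}.$$
So $\mathcal O(E^{-1/p})$ steps halve $E$. Summing over dyadic values of $E$ completes the proof. ∎

This is an existence result. We do not claim that finding the norm is cheaper than minimizing $\tilde m$ directly.

## 6 Conclusion

On convex objectives, SoS Taylor models regularized in a fixed Euclidean norm have the worst-case global behaviour of third-order models. Convexity supplies a certificate for the cubic term at bounded cost, while the quartic term forces a weight of order $\delta^{2-p'/2}$. This determines the complexity of AR$p$+SoS, and it limits other weight rules and accelerated schemes to the third-order exponents.

We have not determined the exact growth of $\Sigma(\delta)$ for $n=2$, or the sharp dependence of the upper bounds on $n$. It also remains to find an inexpensive rule for the norm in Theorem 5.1.

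## Appendix A. Proof of Lemma 3.5

Put $\alpha=M^{-2}$. For a direction $(u,v)$, let $U=u+\alpha v$ and $V=u-\alpha v$. The Hessian form of $h$ is
$$F=F_0+MYb^2v^2+\tfrac23Mb^3vV,\qquad F_0:=M^6(X^2U^2+Y^2V^2).$$

**Convexity.** Since $\nabla^2\|s\|^6\succeq6\|s\|^4I$, it suffices to show $F\ge-5\|s\|^4$ when $u^2+v^2=1$. If $\|s\|\ge M$, this follows from $|Y|\le3\|s\|$ and $|V|\le2$.

Suppose $\|s\|\le M$. Then $Y-X=2-2\alpha b\ge1$. If $Y<0$, then $|Y|\le|X|$, and $v=M^2(U-V)/2$ gives $M^2Y^2v^2\le F_0/2$. For either sign of $Y$, we therefore have
$$MYb^2v^2\ge-F_0/2-b^4 .$$
For the last term of $F$, there are two cases.

- If $|Y|\ge\frac12$, then $M^2b^2V^2\le F_0$, so $\frac23M|b^3vV|\le b^4+F_0/9$.
- If $|Y|<\frac12$, then $|X|\ge\frac12$ and $\|s\|\ge\frac14$. Now $M^2b^2U^2\le F_0$ and $V=U-2\alpha v$, so
$$\tfrac23M|b^3vV|\le b^4+\frac{F_0}9+\frac{4|b|^3}{3M}\le\frac{F_0}9+4\|s\|^4 .$$

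Adding these bounds gives $F\ge-5\|s\|^4$.

**The SoS weight.** Suppose the Hessian form of $h+N(\frac12\|s\|^2+\frac16\|s\|^6)$ equals $\|P(s)u+Q(s)v\|^2$. Then $P$ and $Q$ are vectors of polynomials of degree at most two. Because $F$ has degree three in $s$, their quadratic parts have norm at most $\sqrt{5N}\|s\|^2$.

Evaluating the Hessian form in the coordinate directions gives
$$\|Q(\pm1,0)\|^2=4M^2+2N,\qquad\|P(0,\pm M)\|^2\le5M^6+2NM^4 .$$
Central differences are exact for quadratics, so
$$\alpha\|\partial_aQ(0)\|+\alpha\|\partial_bP(0)\|=\mathcal O(\sqrt N).\tag{A.1}$$

Define
$$R_\pm(b)=(Q\pm\alpha P)\big(\pm(1-\alpha b),\,b\big).$$
Then $\|R_+(b)\|^2$ is the Hessian form at a point and direction with $X=V=0$, where $F=2M(1-\alpha b)b^2$. Likewise, $\|R_-(b)\|^2$ corresponds to $Y=U=0$, where $F=-4b^3/(3M)$. Hence $\|R_+(1)\|^2\ge M$, while $R_+(0)$, $R_-(0)$ and $R_-(1)$ have norm $\mathcal O(\sqrt N)$.

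Now consider $R_+(1)-R_+(0)-R_-(1)+R_-(0)$. The constant parts of $P$ and $Q$ cancel. The linear parts contribute $2\alpha\,\partial_bP(0)-2\alpha\,\partial_aQ(0)$, which is $\mathcal O(\sqrt N)$ by (A.1). The quadratic parts also contribute $\mathcal O(\sqrt N)$. Therefore $\sqrt M\le\|R_+(1)\|=\mathcal O(\sqrt N)$, with absolute constants. ∎

## References

1. A. A. Ahmadi, A. Chaudhry, J. Zhang. Higher-order Newton methods with polynomial work per iteration. *Adv. Math.* 452 (2024), 109808.
2. A. A. Ahmadi, P. A. Parrilo. A complete characterization of the gap between convexity and SOS-convexity. *SIAM J. Optim.* 23 (2013).
3. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178 (2019).
4. J.-M. Bony, F. Broglia, F. Colombini, L. Pernazza. Nonnegative functions as squares or sums of squares. *J. Funct. Anal.* 232 (2006).
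5. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS* (2022).
6. C. Cartis, W. Zhu. Global convergence of high-order regularization methods with sums-of-squares Taylor models. arXiv:2404.03035 (2024).
7. C. Cartis, W. Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697 (2026).
8. M.-D. Choi, T.-Y. Lam, B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.* 171 (1980).
9. R. A. DeVore, G. G. Lorentz. *Constructive Approximation*, Chapter 4. Springer, 1993.
10. N. Doikov, Yu. Nesterov. Local convergence of tensor methods. *Math. Program.* 193 (2022).
11. C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75 (1978).
12. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
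13. D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS* (2022).
14. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186 (2021).
15. G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12 (1996).
16. L. ter Voert, E. de Klerk. Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang. arXiv:2609.01001 (2026).
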